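\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\err}{\mathrm{err}}
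\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Adaptive Principal Component Regression\\ without Self-Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component regression (PCR) estimates a linear model from noisy
measurements of low-rank covariates. Agarwal, Harris, Whitehouse, and Wu showed
that its error can be controlled uniformly over time when data is gathered
\emph{adaptively}. Their proof uses self-normalized martingale concentration and
a comparison with an oracle ridge estimator. We give a short, self-contained
proof of their theorem, including its explicit constants, which uses neither.
On every sample path, the error of PCR is bounded in terms of two norms of the
noise. Both norms can only grow as data arrives, so Chernoff bounds at sample
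sizes $2,4,8,\ldots$ control them at all times. The argument also removes the
condition number from the bound and applies to every level of regularization.
\end{abstract}

\section{Introduction}

In many prediction problems, the quantities that determine an outcome can only
be measured with error. In \emph{error-in-variables} regression, a learner sees
a corrupted version $Z_n=X_n+\epsilon_n$ of a covariate vector $X_n$, takes an
action $a_n$, and receives an outcome $Y_n=\langle\theta(a_n),X_n\rangle+\xi_n$.
When the $X_n$ lie in an unknown low-dimensional subspace, the slopes $\theta(a)$
are commonly estimated by \emph{principal component regression (PCR)}, which
regresses the outcomes on the leading singular directions of the observed
covariates.

Agarwal, Harris, Whitehouse, and Wu~\cite{AHWW} analyzed PCR when covariates and
actions may depend on everything seen so far. Their main theorem says that, with
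high probability, for all actions and all rounds after the signal to noise ratio
$\snr_n(a)$ has settled above $2$,
\begin{equation}\label{eq:old-rate}
\|\wh\theta_n(a)-\theta(a)\|^2
=\wt O\left(\frac{\kappa(\vX_n(a))^2}{\snr_n(a)^2}\right).
\end{equation}
Here $\kappa(\vX_n(a))$ is the condition number of the true covariates on which
action $a$ was played. The theorem has two forms: the rate~\eqref{eq:old-rate}
\cite[Theorem~3.1]{AHWW}, and a finer bound with explicit constants which the
learner can compute \cite[Theorem~3.4]{AHWW}. We give a simpler proof of both.

\subsection{Contributions}

\begin{enumerate}
\item We replace the regression analysis of~\cite{AHWW} by one deterministic
inequality (Lemma~\ref{lem:path}). The original argument passes from parameter
error to in-sample prediction error. It then uses a constrained form of ridge
regression to compare PCR with an oracle that knows the true subspace, and
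controls the oracle by the method of mixtures and a determinant bound. We
instead read the parameter error directly from the formula for the estimator.
All of those steps disappear, along with the condition number and the
requirement that the regularization be small.

\item We obtain uniformity over time from monotonicity. The inequality involves
the noise only through two norms, and neither decreases when a data point is
added. It therefore suffices to bound them at powers of two. The stitched scalar
and matrix martingale boundaries imported in~\cite{AHWW} are not needed, nor is
any maximal inequality.
\end{enumerate}

The proof has four short lemmas, all proved here, where the original has more
than a dozen. Beyond elementary probability and linear algebra, it quotes Weyl's
inequality, the covering number of the sphere, and (for bounded noise only) the
Golden--Thompson inequality.

\subsection{Related Work}

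\paragraph{Error-in-variables regression}
Finite sample guarantees for PCR with noisy covariates and non-adaptive data were
developed in~\cite{ASSS,ASS}. Recent bounds at a fixed sample size appear
in~\cite{Shen,ADSS}. The closest work is~\cite{AHWW}, which contains the only
earlier proof of the adaptive theorem that we know. We keep two of its ideas:
splitting the error along the learned subspace and its complement, and bounding
the covariate noise of one action by that of all rounds.

\paragraph{Perturbation of least squares}
The ingredients of Lemma~\ref{lem:path} are classical in numerical analysis.
Without regularization, the error identity behind it belongs to the perturbation
theory of pseudo-inverses and truncated singular value decompositions of
Wedin~\cite{Wedin73} and Hansen~\cite{Hansen}. A version is displayed by Zhao
and Serkh~\cite[Eq.~(56)]{ZS}. The subspace estimate is the exact-rank case of
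Wedin's $\sin\Theta$ theorem~\cite{Wedin72}, with the observed singular value in
the denominator (see \cite[Eq.~(14)]{LHZ}); we include its short proof. Our
observation is that these calculations, with a ridge term added, are enough for
the adaptive theorem.

\paragraph{Time-uniform concentration}
The proof in~\cite{AHWW} relies on the confidence ellipsoids of~\cite{APS} and
the stitched boundaries of~\cite{HRMS}. Our doubling step is a crude form of the
geometric blocking that underlies stitching and the law of the iterated
logarithm~\cite{DR}. The fixed-sample estimates use textbook
methods~\cite{Vershynin,Wainwright} and the trace exponential method of Ahlswede
and Winter~\cite{AW}. We claim no novelty for these techniques.

\section{Setting and Background}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ for the operator
norm, and $[A]=\{1,\ldots,A\}$. The singular values of a matrix $\vM$ are
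$\sigma_1(\vM)\ge\sigma_2(\vM)\ge\cdots$, padded with zeros, and
$\kappa(\vM)=\sigma_1(\vM)/\sigma_r(\vM)$. A random variable $w$ is
$\tau$-subGaussian if $\E e^{\lambda w}\le e^{\lambda^2\tau^2/2}$ for all
$\lambda\in\R$. A random vector is $\tau$-subGaussian if its inner product with
each unit vector is.

\subsection{Problem Setup}

An unknown subspace $W^*\subset\R^d$ of known dimension $1\le r<d$ contains the
covariates $X_1,X_2,\ldots$ and the slopes $\theta(1),\ldots,\theta(A)$, and
$\|\theta(a)\|\le L$ for each $a$. In round $n$ the learner sees
$Z_n=X_n+\epsilon_n$, then picks $a_n\in[A]$, and then sees
$Y_n=\langle\theta(a_n),X_n\rangle+\xi_n$. The covariates may be chosen from
$W^*$ in any manner. Throughout, one of the first two assumptions below holds,
as does the third. The parameters $\sigma,C,\gamma,\eta,\alpha$ are positive.

\begin{assumption}[\textbf{SubGaussian Covariate Noise}]\label{ass:sg}
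Conditionally on $\epsilon_1,\ldots,\epsilon_{n-1}$, the vector $\epsilon_n$ is
$\sigma$-subGaussian and its second moment matrix has operator norm at most
$\gamma$.
\end{assumption}

\begin{assumption}[\textbf{Bounded Covariate Noise}]\label{ass:bd}
We have $\|\epsilon_n\|^2\le Cd$. Conditionally on
$\epsilon_1,\ldots,\epsilon_{n-1}$, the second moment matrix of $\epsilon_n$ has
operator norm at most $\gamma$.
\end{assumption}

\begin{assumption}[\textbf{SubGaussian Outcome Noise}]\label{ass:out}
Conditionally on $\xi_1,\ldots,\xi_{n-1}$ and $a_1,\ldots,a_n$, the variable
$\xi_n$ is $\eta$-subGaussian with second moment at most $\alpha$.
\end{assumption}

The conditioning makes the dependence structure explicit. It covers the setting
in which the proofs of~\cite{AHWW} take place, where noise is independent across
rounds and $\xi_n$ is drawn after $a_n$ has been chosen.

Let $c_n(a)$ count the rounds $i\le n$ with $a_i=a$. Stacking
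$X_i,Z_i,\epsilon_i,Y_i,\xi_i$ over these rounds as rows gives
$\vX_n(a),\vZ_n(a),\cE_n(a),\vY_n(a),\Xi_n(a)$, so that
\[
\vZ_n(a)=\vX_n(a)+\cE_n(a),\qquad \vY_n(a)=\vX_n(a)\theta(a)+\Xi_n(a).
\]
The matrix with all $n$ rows $\epsilon_1,\ldots,\epsilon_n$ is denoted $\cE_n$.

\subsection{Principal Component Regression}

\begin{definition}[\textbf{Adaptive PCR} \cite{AHWW}]
Fix $\rho\ge0$. Let $\wh\vP$ project onto the top $r$ right singular vectors of
$\vZ_n(a)$, with ties broken arbitrarily, and let $\wh\vZ=\vZ_n(a)\wh\vP$. The
PCR estimate is
\[
\wh\theta_n(a):=(\wh\vZ^\top\wh\vZ+\rho\wh\vP)^{-1}\wh\vZ^\top\vY_n(a),
\]
where the inverse is the pseudo-inverse.
\end{definition}

Drop the indices $n,a$, and suppose $\sigma_r(\vZ)>0$. Let the columns of $\vU$
and $\vV$ be the top $r$ left and right singular vectors of $\vZ$, and let $\vD$
be the $r\times r$ diagonal matrix of the corresponding singular values. Then
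$\wh\vP=\vV\vV^\top$ and $\wh\vZ=\vU\vD\vV^\top$. All we use about PCR is the
pair of identities
\begin{equation}\label{eq:svd}
\vU^\top\vZ=\vD\vV^\top,\qquad
\wh\theta=\vV(\vD^2+\rho\vI)^{-1}\vD\vU^\top\vY.
\end{equation}

\subsection{Signal to Noise Ratio}

We use exactly the noise envelope of~\cite{AHWW}. For $\delta\in(0,1)$, put
$\ell_\delta(n):=2\log\log(2n)+\log\frac{d\pi^2}{12\delta}$,
$\beta:=32e^2\sigma^2$, $\cN:=17^d$, and
\[
U_n^2:=\begin{cases}
\beta\left(3\sqrt{n\ell_{\delta/2\cN}(n)}+5\ell_{\delta/2\cN}(n)\right)+n\gamma
&\text{under Assumption~\ref{ass:sg},}\\[4pt]
\frac32\sqrt{nCd\gamma\ell_\delta(n)}+\frac73Cd\,\ell_\delta(n)+n\gamma
&\text{under Assumption~\ref{ass:bd}.}
\end{cases}
\]
Here $\ell_{\delta/2\cN}(n)=\ell_\delta(n)+\log(2\cN)$. Our results allow a
failure probability of $5(A+1)\delta$, so there is nothing to prove unless
$\delta<1/10$. We assume this from now on. It makes the increasing function
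$\ell_\delta$ positive on $n\ge1$.

\begin{definition}[\textbf{Signal to Noise Ratio} \cite{AHWW}]
The true and empirical signal to noise ratios of action $a$ in round $n$ are
\[
\snr_n(a):=\frac{\sigma_r(\vX_n(a))}{U_n},\qquad
\wh\snr_n(a):=\frac{\sigma_r(\vZ_n(a))}{U_n}.
\]
\end{definition}

\section{Pathwise Bounds for Adaptive Principal Component Regression}

We state the rate first, followed by the computable bound from which it is
derived.

\begin{theorem}[\textbf{Rate of Convergence}]\label{thm:rate}
Let $\rho\ge0$. With probability at least $1-5(A+1)\delta$, every pair $(n,a)$
with $\snr_n(a)\ge2$ satisfies
\[
\|\wh\theta_n(a)-\theta(a)\|^2\le\frac{K}{\snr_n(a)^2},
\]
where $K$ depends only on $L$, $\rho$, and the noise parameters $\gamma$, $\eta$,
$\alpha$, and $\sigma$ or $C$.
\end{theorem}

The derivation, with the value of $K$, is in Appendix~\ref{app:rate}. Since
$\kappa\ge1$, Theorem~\ref{thm:rate} implies~\eqref{eq:old-rate}. Since
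$U_n^2=\wt O(n+d)$, it also gives the rate $\wt O(r^2/\min\{n,d\})$ of
\cite[Corollary~3.3]{AHWW}, whose hypotheses ensure
$\sigma_r(\vX_n(a))^2=\Omega(nd/r^2)$.

\begin{theorem}[\textbf{Empirical Guarantee}]\label{thm:emp}
Let $\rho\ge0$. With probability at least $1-5(A+1)\delta$, every pair $(n,a)$
with $\sigma_r(\vZ_n(a))>0$ satisfies, writing $c=c_n(a)$,
\begin{equation}\label{eq:new}
\|\wh\theta_n(a)-\theta(a)\|^2\le\frac{15L^2}{\wh\snr_n(a)^2}
+\frac{\rho L^2+4c\alpha+16\eta^2\sqrt{c\,\ell_\delta(c)}+8\eta^2\ell_\delta(c)}
{\sigma_r(\vZ_n(a))^2}.
\end{equation}
On the same event, $\snr_n(a)\ge2$ implies
$\sigma_r(\vZ_n(a))\ge\sigma_r(\vX_n(a))/8>0$.
\end{theorem}

For comparison, \cite[Theorem~3.4]{AHWW} assumes that $\rho>0$ is sufficiently
small, that $\vX_{n_0}(a)$ has rank $r$, and that $\snr_n(a)\ge2$ for $n\ge n_0$.
It concludes that, with probability $1-O(A\delta)$, for all $a$ and $n\ge n_0$,
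\begin{equation}\label{eq:old}
\|\wh\theta_n(a)-\theta(a)\|^2\le
\frac{L^2\left[74+216\kappa(\vZ_n(a))^2\right]}{\wh\snr_n(a)^2}
+\frac{2\,\err_n(a)}{\sigma_r(\vZ_n(a))^2},
\end{equation}
where
\begin{align*}
2\,\err_n(a)={}&64\rho L^2+12c\alpha+12\sqrt2\,\eta^2\sqrt{c\,\ell_\delta(c)}
+20\eta^2\ell_\delta(c)\\
&+128\eta^2\left(\log\frac A\delta
+r\log\left(1+\frac{\sigma_1(\vZ_n(a))^2}{\rho}\right)\right).
\end{align*}
As $16<12\sqrt2$, each term of~\eqref{eq:new} is at most its counterpart
in~\eqref{eq:old}. Hence Theorem~\ref{thm:emp} contains that theorem in full.

The term $12c\alpha$ explains why self-normalization can be avoided. It already
pays for the entire squared length of $\Xi_n(a)$, so \eqref{eq:old} does not
require any cancellation between the outcome noise and the design. We may
therefore treat the direction of the noise as adversarial, which is what the
next lemma does.

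\begin{lemma}[\textbf{Pathwise Error Bound}]\label{lem:path}
Let $\theta$ and the rows of $\vX$ lie in an $r$-dimensional subspace $W^*$, with
$\|\theta\|\le L$. For an arbitrary matrix $\cE$ and vector $\Xi$, let
$\vZ=\vX+\cE$ and $\vY=\vX\theta+\Xi$. If $s:=\sigma_r(\vZ)>0$, then the PCR
estimate with any $\rho\ge0$ satisfies
\[
s^2\|\wh\theta-\theta\|^2\le5L^2\|\cE\|_{op}^2+2\|\Xi\|^2+\rho L^2.
\]
\end{lemma}

\begin{proof}
Because $\wh\theta$ lies in the range of $\vV$,
\begin{equation}\label{eq:split}
\|\wh\theta-\theta\|^2=\underbrace{\|\vV^\top(\wh\theta-\theta)\|^2}_{T_1}
+\underbrace{\|(\vI-\vV\vV^\top)\theta\|^2}_{T_2}.
\end{equation}

\emph{Bounding $T_1$.} Substituting $\vY=\vZ\theta+(\Xi-\cE\theta)$
into~\eqref{eq:svd} gives
\[
\vV^\top(\wh\theta-\theta)=(\vD^2+\rho\vI)^{-1}
\left[\vD\vU^\top(\Xi-\cE\theta)-\rho\vV^\top\theta\right].
\]
Each diagonal entry $t$ of $\vD$ is at least $s$, so $t/(t^2+\rho)\le1/s$ and
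$\rho/(t^2+\rho)\le\sqrt\rho/(2s)$. Thus
\[
s^2T_1\le\left(\|\Xi\|+L\|\cE\|_{op}+\tfrac12\sqrt\rho\,L\right)^2
\le2\|\Xi\|^2+4L^2\|\cE\|_{op}^2+\rho L^2.
\]

\emph{Bounding $T_2$.} Let the columns of $\vB\in\R^{d\times r}$ be an
orthonormal basis of $W^*$. For a unit vector $x\in\R^r$, \eqref{eq:svd} gives
$\vV x=\vX^\top\vU\vD^{-1}x+\cE^\top\vU\vD^{-1}x$. The first summand lies in
$W^*$, so
\[
1-\|\vB^\top\vV x\|^2=\dist(\vV x,W^*)^2\le\|\cE\|_{op}^2/s^2.
\]
Hence $\sigma_r(\vV^\top\vB)^2=\sigma_r(\vB^\top\vV)^2\ge1-\|\cE\|_{op}^2/s^2$.
Writing $\theta=\vB y$ with $y\in\R^r$ and $\|y\|\le L$, we get
\[
T_2=\|y\|^2-\|\vV^\top\vB y\|^2\le L^2\|\cE\|_{op}^2/s^2.
\]
Adding the two bounds in~\eqref{eq:split} completes the proof.
\end{proof}

It remains to bound the two norms. The following estimate does not involve the
covariates or the estimator, and is proved in Appendix~\ref{app:noise}.

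\begin{lemma}[\textbf{Size of the Noise}]\label{lem:noise}
With probability at least $1-5(A+1)\delta$, for all $n\ge1$ and all $a\in[A]$
with $c=c_n(a)\ge1$,
\[
\|\cE_n\|_{op}^2\le3U_n^2\qquad\text{and}\qquad
\|\Xi_n(a)\|^2\le2c\alpha+8\eta^2\sqrt{c\,\ell_\delta(c)}+4\eta^2\ell_\delta(c).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:emp}}]
Work on the event of Lemma~\ref{lem:noise}. Deleting rows cannot increase the
operator norm, so $\|\cE_n(a)\|_{op}^2\le3U_n^2$. Lemma~\ref{lem:path}, applied
to the data of action $a$ up to round $n$, now gives~\eqref{eq:new}. If
$\snr_n(a)\ge2$, then Weyl's inequality
$\sigma_r(\vX+\cE)\ge\sigma_r(\vX)-\|\cE\|_{op}$~\cite{Bhatia} gives
\[
\sigma_r(\vZ_n(a))\ge\sigma_r(\vX_n(a))-\sqrt3\,U_n
\ge\left(1-\tfrac{\sqrt3}{2}\right)\sigma_r(\vX_n(a))
\ge\tfrac18\sigma_r(\vX_n(a)).\qedhere
\]
\end{proof}

\section{Conclusion}

The adaptive PCR theorem of~\cite{AHWW} follows from a deterministic
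perturbation bound and tail bounds for two increasing sequences. The resulting
guarantee has no condition number and covers unregularized PCR. Like the
original, it charges each action for the covariate noise of all rounds, and it
does not exploit averaging of the outcome noise. Self-normalized methods may
well be useful for sharper bounds that do.

\appendix

\section{Results on Concentration of the Noise}\label{app:noise}

We need a Chernoff bound for a fixed number of squares, and a way to pass from
fixed sample sizes to all sample sizes.

\begin{lemma}[\textbf{Sums of Squares}]\label{lem:squares}
Let $(w_i)_{i\ge1}$ be adapted to a filtration $(\cF_i)_{i\ge0}$. Suppose that,
given $\cF_{i-1}$, $w_i$ is $\tau$-subGaussian with second moment at most $v$.
Let $b_i\in\{0,1\}$ be $\cF_{i-1}$-measurable, with $\sum_ib_i\le m$ for a fixed
integer $m\ge1$. Then for all $x>0$,
\[
\Prob\left(\sum_ib_iw_i^2>mv+4\tau^2\left(\sqrt{2mx}+x\right)\right)\le e^{-x}.
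\]
\end{lemma}

\begin{proof}
Put $y_i=w_i^2/(4\tau^2)$ and $\mu=v/(4\tau^2)$, and write $\E_{i-1}$ for
expectation given $\cF_{i-1}$. With $g$ an independent standard Gaussian,
\[
\E_{i-1}e^{y_i}=\E_{i-1}e^{gw_i/(\sqrt2\tau)}\le\E e^{g^2/4}=\sqrt2<\tfrac32.
\]
For $0<t\le1$ and $y\ge0$, comparing power series shows
$e^{ty}\le1+ty+t^2(e^y-1)$. Hence $\E_{i-1}e^{ty_i}\le e^{\psi}$, where
$\psi:=t\mu+t^2/2$. By the tower rule,
$\E\exp\big(\sum_{i\le N}b_i(ty_i-\psi)\big)\le1$ for every $N$. Using
$\sum_ib_i\le m$ and then monotone convergence, we get
$\E\exp(t\sum_ib_iy_i)\le e^{m\psi}$. By Markov's inequality, with probability
at least $1-e^{-x}$,
\[
\sum_ib_iy_i\le m\mu+mt/2+x/t.
\]
Choose $1/t=1+\sqrt{m/(2x)}$. Then $mt/2\le\sqrt{mx/2}$ and
$x/t=x+\sqrt{mx/2}$, which proves the claim.
\end{proof}

\begin{lemma}[\textbf{Doubling}]\label{lem:doubling}
Let $Q_1\le Q_2\le\cdots$ be random variables, and let $f$ be nondecreasing in
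both arguments. Suppose $\Prob(Q_m>f(m,x))\le de^{-x}$ for all $m\ge1$ and
$x>0$. Then, with probability at least $1-5\delta$,
\[
Q_m\le f(2m,\ell_\delta(m))\quad\text{for all }m\ge1.
\]
\end{lemma}

\begin{proof}
The inequalities $Q_{2^k}\le f(2^k,\ell_\delta(2^{k-1}))$, $k\ge1$, all hold
outside an event of probability at most
\[
\sum_{k\ge1}de^{-\ell_\delta(2^{k-1})}
=\sum_{k\ge1}\frac{12\delta}{\pi^2(k\log2)^2}
=\frac{2\delta}{(\log2)^2}<5\delta.
\]
When they hold and $2^{k-1}\le m<2^k$, monotonicity gives
$Q_m\le Q_{2^k}\le f(2m,\ell_\delta(m))$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:noise}}]
We apply Lemma~\ref{lem:doubling} once for each action and once for the
covariate noise, and take a union bound over these $A+1$ applications.

\medskip\noindent\emph{Outcome noise.}
Fix $a$, and let $Q_m=\sum_ib_i\xi_i^2$ with
$b_i=\mathbf 1\{a_i=a,\ c_i(a)\le m\}$. This sums over the first $m$ plays of
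$a$, or over all plays if there are fewer. Thus $Q_m$ is nondecreasing in $m$,
and $Q_{c_n(a)}=\|\Xi_n(a)\|^2$. Let $\cF_i$ be generated by $\xi_1,\ldots,\xi_i$
and $a_1,\ldots,a_{i+1}$. By Assumption~\ref{ass:out} and
Lemma~\ref{lem:squares}, we may take $f(m,x)=m\alpha+4\eta^2(\sqrt{2mx}+x)$.
The claimed bound is exactly $f(2c,\ell_\delta(c))$.

\medskip\noindent\emph{Covariate noise under Assumption~\ref{ass:sg}.}
Let $Q_m=\|\cE_m\|_{op}^2$, which is nondecreasing in $m$. The unit sphere of
$\R^d$ has a $1/8$-net $G$ with at most $\cN=17^d$ points
\cite[Corollary~4.2.13]{Vershynin}. Approximating a top right singular vector by
a point of $G$ gives
$\|\cE_m\|_{op}\le\max_{u\in G}\|\cE_mu\|+\frac18\|\cE_m\|_{op}$. Since
$(8/7)^2<3/2$,
\[
Q_m\le\frac32\max_{u\in G}\sum_{i\le m}\langle u,\epsilon_i\rangle^2.
\]
Apply Lemma~\ref{lem:squares} to each $u\in G$, with $b_i=\mathbf 1\{i\le m\}$
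and with $x':=x+\log(2\cN)$ in place of $x$. By a union bound over $G$, we may
take $f(m,x)=\frac32m\gamma+6\sigma^2(\sqrt{2mx'}+x')$. Then
\[
f(2n,\ell_\delta(n))=3n\gamma+12\sigma^2\sqrt{n\ell_{\delta/2\cN}(n)}
+6\sigma^2\ell_{\delta/2\cN}(n)\le3U_n^2.
\]

\medskip\noindent\emph{Covariate noise under Assumption~\ref{ass:bd}.}
Again let $Q_m=\|\cE_m\|_{op}^2$. Put $\vH_i=\epsilon_i\epsilon_i^\top/(2Cd)$,
$\vM_m=\sum_{i\le m}\vH_i$, and $q=3\gamma/(4Cd)$. The eigenvalues of $\vH_i$ lie
in $[0,\frac12]$, where $e^h\le1+\frac32h$. Therefore
$\E[e^{\vH_i}\mid\epsilon_1,\ldots,\epsilon_{i-1}]\preceq(1+q)\vI\preceq e^q\vI$.
The Golden--Thompson inequality~\cite[Section~IX.3]{Bhatia} states that
$\tr e^{\vM+\vH}\le\tr(e^{\vM}e^{\vH})$ for symmetric $\vM,\vH$. It yields
\[
\E\tr e^{\vM_m}\le\E\tr\left(e^{\vM_{m-1}}e^{\vH_m}\right)
\le e^q\,\E\tr e^{\vM_{m-1}}\le\cdots\le de^{mq}.
\]
Since $e^{Q_m/(2Cd)}\le\tr e^{\vM_m}$, Markov's inequality lets us take
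$f(m,x)=\frac32m\gamma+2Cd\,x$. Then
\[
f(2n,\ell_\delta(n))=3n\gamma+2Cd\,\ell_\delta(n)\le3U_n^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{proof}
Let $\nu=\sigma^2$ under Assumption~\ref{ass:sg}, and $\nu=C$ under
Assumption~\ref{ass:bd}. In both cases $U_n^2\ge n\gamma$ and
$U_n^2\ge\nu\ell_\delta(n)$. Since $1\le c\le n$ and
$2\sqrt{c\,\ell_\delta(c)}\le c+\ell_\delta(c)$, the second numerator
in~\eqref{eq:new} is at most
\[
(\rho L^2+4\alpha+8\eta^2)\,n+16\eta^2\ell_\delta(n)\le K_0U_n^2,\qquad
K_0:=\frac{\rho L^2+4\alpha+8\eta^2}{\gamma}+\frac{16\eta^2}{\nu}.
\]
On the event of Theorem~\ref{thm:emp}, every pair with $\snr_n(a)\ge2$ satisfies
both \eqref{eq:new} and $\wh\snr_n(a)\ge\snr_n(a)/8$. For such pairs,
\[
\|\wh\theta_n(a)-\theta(a)\|^2\le\frac{15L^2+K_0}{\wh\snr_n(a)^2}
\le\frac{64(15L^2+K_0)}{\snr_n(a)^2},
\]
so the theorem holds with $K=64(15L^2+K_0)$.
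\end{proof}

\end{document}
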